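\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,parskip}

\title{Optimal control on Cayley graphs with stationary costs: uniqueness, long-term behavior, and linear growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\maketitle

\begin{abstract}
On a connected finite graph, a strictly increasing Hamiltonian forces the relative value functions of a control problem to converge as the horizon grows. In this paper, we determine the infinite Cayley graphs on which this remains true for stationary random data. The Hamiltonians are coercive, locally Lipschitz and locally uniformly increasing, but need not be convex, and the terminal payoffs are Lipschitz. We prove that the relative value functions always converge in law, and that bounded stationary solutions of the ergodic equation are always unique up to constants, if and only if the graph has linear growth. In that case we identify the limit for ergodic data: it is one solution of the ergodic equation or an explicit mixture of two. On every other infinite Cayley graph, both properties fail for an entropic cost.
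\end{abstract}

\section{Introduction}

An agent who controls a Markov chain over a long period needs to know whether today's optimal decision settles down as the horizon recedes. For continuous-time chains on connected finite graphs, Guéant and Manziuk \cite{gm} gave a positive answer when the Hamiltonian functions are increasing in each coordinate. The ergodic Hamilton-Jacobi equation then has a unique solution up to constants, and the relative value functions converge to it. They also observed that convexity is not needed.

Their argument locates the node where the difference of two solutions is largest. On an infinite graph there may be no such node, and the known convergence results typically use a cost or a drift that confines the agent (see \cite{ab} and the references therein). We consider the opposite situation, in which the costs form a stationary random field and no region of the graph is preferred.

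Stationary costs have mostly been studied in homogenization theory, which concerns the growth rate of the value function. This rate exists in $\R^d$ for convex Hamiltonians (see for instance \cite{krv}). Without convexity it exists on the line \cite{aty,gao,dky,ky} and may fail to exist in higher dimension \cite{zil,jin}. Optimal controls, however, are determined by the \emph{gradient} of the value function, and the growth rate does not tell whether this gradient converges. Even the candidate limits, called correctors, may not exist \cite{ls,cs}. The closest work to ours is that of Kosygina and Yilmaz \cite{ky} on viscous equations on the line. They showed that the slopes of correctors form a closed set and that the growth rate is constant on its gaps. For randomly forced conservation laws on the line, uniqueness or stability of stationary solutions is proved in \cite{bl,dgr,ddglr}. Such one-dimensional results draw on convexity, on the order of the solutions of a scalar differential equation, or on $L^1$ contraction for the gradient. None of these is available for a general Hamiltonian on a graph which is not a path, such as $\Z$ with jumps of several sizes.

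In this paper, we find the exact range of validity of the conclusions of \cite{gm} among infinite Cayley graphs with stationary data. The Hamiltonians are coercive, locally Lipschitz and locally uniformly increasing, and the terminal payoffs are Lipschitz. We prove two things. (i)~If the graph has linear growth and the data are ergodic along the graph, there is at most one corrector of each slope. If the slope of the terminal payoff is that of a corrector, the relative value functions converge to this corrector in probability. Otherwise they converge in law to a mixture of the two nearest correctors, with explicit weights. In both cases, the derivative of the value function with respect to the horizon converges in probability to a constant. Neither convexity nor mixing is assumed. To our knowledge, this description is new even on $\Z$ with nearest-neighbor jumps. (ii)~On every other infinite Cayley graph, there is a stationary ergodic problem with an entropic cost whose optimal controls do not converge in law, and whose ergodic equation has two bounded stationary solutions with a nonconstant difference. The threshold is also visible on finite graphs: bounded terminal payoffs are forgotten at most nodes after a time independent of the size of the graph on discrete circles, but not on tori of higher dimension. We do not address almost sure convergence, rates, or the convergence of the value function minus its linear drift.

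The proof of (i) rests on a substitute for the lap number of Matano \cite{matano}. Outside paths, the evolution can create new oscillations. We show that it cannot create oscillations above a certain amplitude, and that those above this amplitude must die out. We count them per unit length, as Slijep\v{c}evi\'c \cite{sl} does for sign changes in nearest-neighbor chains. The proof of (ii) uses two disjoint stationary families of widening channels. This idea comes from the counterexamples to the zero-one law for random walks in random environments on $\Z^d$ of Bramson, Zeitouni and Zerner \cite{bzz} and of Heil \cite{heil}, from which non-uniqueness on these lattices can already be deduced. We construct such channels on every Cayley graph of superlinear growth.

In Section 2 we describe the problem. In Section 3 we solve the finite-horizon and discounted equations. In Section 4 we prove a Liouville theorem on graphs of linear growth. In Section 5 we use it to obtain the long-term behavior on these graphs (Theorem \ref{thm:main}). In Section 6 we treat the other graphs and conclude with the characterization (Theorem \ref{thm:char}).

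\section{Notation and problem description}

Let $\Gamma$ be an infinite group with identity $e$, generated by a finite symmetric set $S\not\ni e$ of cardinality $D$. The Cayley graph $\mathcal G$ has node set $\Gamma$ and an edge from $x$ to $xs$ for each $s\in S$. We write $\dist$ for the graph distance and $B(m)$ for the ball of center $e$ and radius $m$. The graph has \emph{linear growth} if $|B(m)|=O(m)$. This holds if and only if $\Gamma$ has a cyclic subgroup of finite index (see Section 6). For $\phi:\Gamma\to\R$ we set
$$\nabla_s\phi(x)=\phi(xs)-\phi(x),\qquad \nabla\phi(x)=(\nabla_s\phi(x))_{s\in S},$$
and we say that $\phi$ is $K$-Lipschitz if $\nabla\phi$ takes its values in $[-K,K]^S$.

An agent at node $x$ chooses jump intensities $\lambda\in\R_+^S$, pays a running cost $L(x,\lambda)$, and receives a terminal payoff $g$. With $H(x,p)=\sup_\lambda(\lambda\cdot p-L(x,\lambda))$, the Hamilton-Jacobi equation for the value $U(t,x)$ when a time $t$ remains is
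\begin{equation}\label{HJ}
\partial_tU(t,x)=H(x,\nabla U(t,x)),\qquad U(0,\cdot)=g.
\end{equation}
We call $U(t,\cdot)-U(t,e)$ the \emph{relative value function}. We study \eqref{HJ} for general functions $H$, convex or not, so that zero-sum games are covered too. The assumptions are the following, with constants that do not depend on $x$:
\begin{enumerate}[label=(A\arabic*)]
\item Boundedness: $|H(x,0)|\le M_0$.
\item Strict monotonicity: for every $K$ there are $0<\kappa_K\le\Lambda_K$ such that, on $[-K,K]^S$, the difference quotients of $H(x,\cdot)$ in each coordinate lie in $[\kappa_K,\Lambda_K]$.
\item Coercivity: for every $M$ there is $K_M>0$ such that $H(x,p)\ge M$ whenever $\max_sp_s\ge K_M$.
\item The terminal payoff $g$ is $K_0$-Lipschitz.
\end{enumerate}
An example is the \emph{entropic cost} with reference intensities $a_s(x)$ bounded above and away from $0$:
\begin{equation}\label{entropic}
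L(x,\lambda)=\sum_{s}\Big(\lambda_s\log\frac{\lambda_s}{a_s(x)}-\lambda_s+a_s(x)\Big),\qquad H(x,p)=\sum_sa_s(x)(\exp p_s-1).
\end{equation}

The data $H$ and $g$ are random, and (A1)--(A4) hold throughout with deterministic constants. For given constants, the possible functions $H(x,\cdot)$ form a compact set for locally uniform convergence. Spaces of fields indexed by $\Gamma$ carry the product topology. A bounded random field is one that is bounded by a deterministic constant. A random field, or a tuple of fields, is \emph{stationary} if its law is invariant under all translations $x\mapsto yx$, $y\in\Gamma$.

\section{The Hamilton-Jacobi equation and its linearization}

All solutions of evolution equations below are $C^1$ in time and have a bounded gradient. Let $U$ and $U'$ be two $K$-Lipschitz solutions of the differential equation in \eqref{HJ}. Changing the coordinates of $p$ one at a time, we see from (A2) that $v=U-U'$ solves
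\begin{equation}\label{lin}
\partial_tv(t,x)=\sum_{s\in S}a_s(t,x)\nabla_sv(t,x),\qquad \kappa\le a_s(t,x)\le\Lambda,
\end{equation}
with coefficients measurable in $t$, $\kappa=\kappa_K$ and $\Lambda=\Lambda_K$.

Given $(t,x)$, the \emph{backward chain} $X$ starts from $x$ and jumps from $y$ to $ys$ at time $\sigma$ with intensity $a_s(t-\sigma,y)$. By Dynkin's formula, $v(t-\sigma,X_\sigma)$ is a martingale. Moreover, the probability that during $[0,h]$ the chain follows a prescribed path of $k\ge0$ edges, and makes no other jump, is at least
\begin{equation}\label{path}
(\kappa h)^k\exp(-D\Lambda h)/k!\,.
\end{equation}

\begin{proposition}\label{prop:wp}
There are constants $M$ and $K$, depending only on $D$ and on those of \emph{(A1)--(A4)}, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Eq.~\eqref{HJ} has a unique solution on $\R_+$. It is $K$-Lipschitz and $|\partial_tU|\le M$.
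\item For $r>0$ there is a function $\phi^r$ such that $r\phi^r(x)=H(x,\nabla(g+\phi^r)(x))$ for all $x$, $|r\phi^r|\le M$, and $g+\phi^r$ is $K$-Lipschitz.
\end{enumerate}
Both $U-g$ and $\phi^r$ are measurable functions of $(H,\nabla g)$ that commute with translations.
\end{proposition}

\begin{proof}
Let $M$ bound $|H|$ on $\Gamma\times[-K_0,K_0]^S$, and let $K=\max(K_0,K_{M+1})$.

(i) Uniqueness follows from the martingale property. The equation for $U-g$ is a locally Lipschitz differential equation in $\ell^\infty(\Gamma)$, so it has a local solution. The martingale property applied to $U(\cdot+h)-U$ gives $\|\partial_tU(t)\|_\infty\le\|\partial_tU(0)\|_\infty\le M$. Hence the solution is global. By (A3) we have $\nabla_sU<K$ for all $s$, and $U$ is $K$-Lipschitz because $S$ is symmetric.

(ii) Let $\Pi$ be the projection onto $[-K,K]^S$ and $\beta=D\Lambda_K$. The map
$$\phi\mapsto\big(H(\cdot,\Pi\nabla(g+\phi))+\beta\phi\big)/(r+\beta)$$
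preserves order on $\ell^\infty(\Gamma)$, and adding a constant $c$ to $\phi$ adds $c\beta/(r+\beta)$ to its image. It is therefore a contraction, and it preserves the ball of radius $M/r$. At its fixed point $\phi^r$, (A3) and the symmetry of $S$ show that $\Pi$ has no effect.

The last statement follows from the construction of both functions by successive approximations.
\end{proof}

When $H$ comes from a convex lower semi-continuous cost, the usual verification argument shows that $U$ is the value function over bounded feedback controls. If $H(x,\cdot)$ is also differentiable, the optimal intensities when a time $t$ remains are
\begin{equation}\label{control}
\lambda^*(t,x)=D_pH(x,\nabla U(t,x)).
\end{equation}

\section{A Liouville theorem on graphs of linear growth}\label{sec:liouville}

In this section and the next, $\mathcal G$ has linear growth. We fix $z\in\Gamma$ generating a subgroup of finite index, and a finite set $F\ni e$ such that each node can be written uniquely as $x=z^mf$ with $m\in\Z$ and $f\in F$. We call $n(x)=m$ the \emph{level} of $x$. Let $R=\max_{x,s}|n(xs)-n(x)|$, a positive integer.

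Two nodes are \emph{close} if their levels differ by at most $R$. Neighbors are close, and close nodes are at bounded distance from each other. We set
$$[\phi]=\sup\{|\phi(x)-\phi(y)|: x,y\text{ close}\},$$
so that
\begin{equation}\label{lip}
|\phi(x)-\phi(y)|\le[\phi]\max(1,|n(x)-n(y)|).
\end{equation}

A field is \emph{shift-stationary} if its law is invariant under the shift $x\mapsto zx$. If $\nabla\phi$ is bounded and shift-stationary, Birkhoff's theorem gives almost surely
$$\phi(x)=Q(\phi)\,n(x)+o(|n(x)|)\qquad\text{as }|n(x)|\to\infty.$$
Here $Q(\phi)$ is the conditional expectation of $\phi(z)-\phi(e)$ given the shift-invariant events. We call it the \emph{slope} of $\phi$.

An \emph{$A$-zigzag} of $\phi$ is a sequence of nodes $x_0,\dots,x_m$ with strictly increasing levels, such that the increments $\phi(x_{i+1})-\phi(x_i)$ have alternating signs and absolute values at least $A$. Its nodes are alternately \emph{peaks} and \emph{valleys}. We start with a deterministic lemma: a zigzag of large amplitude comes from an earlier zigzag of larger amplitude.

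\begin{lemma}\label{lem:zig}
Let $v$ solve \eqref{lin} on an interval $I$, with $[v(t)]\le A_0$ for all $t\in I$. Let $A>A_0$ and $\delta=(A-A_0)/3$, and let $h>0$ satisfy $2D\Lambda A_0h\le\delta$. There is a positive nonincreasing function $\rho$ on $[1,\infty)$ with the following property.

If $[t-h,t]\subset I$ and $x_0,\dots,x_m$ is an $A$-zigzag of $v(t)$, then $v(t-h)$ has an $A$-zigzag $x'_1,\dots,x'_{m-1}$ such that $n(x_{i-1})<n(x'_i)<n(x_{i+1})$ and, with $w_i=n(x_{i+1})-n(x_{i-1})$,
\begin{align*}
v(t-h,x'_i)&\ge v(t,x_i)+\rho(w_i)\quad\text{if $x_i$ is a peak},\\
v(t-h,x'_i)&\le v(t,x_i)-\rho(w_i)\quad\text{if $x_i$ is a valley}.
\end{align*}
\end{lemma}

\begin{proof}
Let $C_i$ be the connected component of $x_i$ in $\{v(t)>v(t,x_i)-\delta\}$ if $x_i$ is a peak, and in $\{v(t)<v(t,x_i)+\delta\}$ if it is a valley. The values of $v(t)$ on $C_i$ and on $C_{i+1}$ differ by more than $A-2\delta>A_0$. So no node of $C_i$ is close to a node of $C_{i+1}$.

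Any pair $(x,y)\in C_i\times C_{i+1}$ can be reached from $(x_i,x_{i+1})$ by moving one node at a time along an edge of its component. At each move $n(y)-n(x)$ changes by at most $R$, and it never enters $[-R,R]$, so it stays positive. Thus every level of $C_i$ is smaller than every level of $C_{i+1}$. In particular, for $0<i<m$, the levels of $C_i$ lie strictly between $n(x_{i-1})$ and $n(x_{i+1})$, and $|C_i|\le|F|w_i$.

Let $x_i$ be a peak with $0<i<m$, and let $x_i'$ maximize $v(t-h)$ on $C_i$. Let $\alpha$ be the probability that the backward chain from $(t,x_i)$ leaves $C_i$ during $[0,h]$. Some path of at most $|F|w_i$ edges leaves $C_i$. Hence, by \eqref{path}, $\alpha_0(w_i)\le\alpha<1$ for a positive nonincreasing function $\alpha_0$.

Since $|\partial_tv|\le D\Lambda A_0$, we have $v\le v(t,x_i)-\delta/2$ on the outer boundary of $C_i$ during $[t-h,t]$. Stopping the martingale at the exit from $C_i$ gives
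$$v(t,x_i)\le\alpha\big(v(t,x_i)-\delta/2\big)+(1-\alpha)\,v(t-h,x'_i).$$
Therefore $v(t-h,x_i')\ge v(t,x_i)+\alpha_0(w_i)\delta/2$. Valleys are treated in the same way. The nodes $x_i'\in C_i$ have increasing levels, so they form an $A$-zigzag, and we can take $\rho=\alpha_0\delta/2$.
\end{proof}

The next result replaces the maximum principle used on finite graphs.

\begin{theorem}[Liouville theorem]\label{thm:liouville}
Let $v$ be a random solution of \eqref{lin} on $(-\infty,0]$ with bounded gradient. Assume that $\nabla v(t)$ is shift-stationary for each $t$ and that $Q(v(0))=0$ almost surely. Then, almost surely, $v$ is constant in space and time.
\end{theorem}

\begin{proof}
Let $A_0=\sup_{t\le0}[v(t)]$, a finite random variable. Since $\partial_tv$ is bounded, every $v(t)$ has slope $0$.

\emph{Step 1: large zigzags have density zero.} Fix a realization, a time $t\le0$ and $A>A_0$. We claim that an $A$-zigzag of $v(t)$ with levels in $[0,N]$ has $o(N)$ nodes.

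Otherwise there is $\eta\in(0,1)$ such that, for arbitrarily large $N$, there is such a zigzag $x_0,\dots,x_m$ with $m\ge\eta N$. Fix an integer $k$ and take $N\ge8k/\eta$. Apply Lemma \ref{lem:zig} $k$ times, and follow the sum of the absolute increments from index $i$ to index $i+1$, over $k\le i<m-k$.

At each application the levels stay in $[0,N]$, so $\sum_iw_i\le2N$ and at most $\eta N/4$ indices have $w_i>8/\eta$. Thus at least $\eta N/2$ terms of the sum increase by $\rho(8/\eta)$ or more, and no term decreases. By \eqref{lip} the sum never exceeds $A_0N$. Hence $k\eta\rho(8/\eta)\le2A_0$ for every $k$, which is absurd.

\emph{Step 2: the oscillation is at most $A_0$.} Fix rational numbers $t\le0$ and $A>0$. A \emph{rise} is a pair $(x,y)$ with $n(x)<n(y)$ and $v(t,y)-v(t,x)\ge A$. A \emph{fall} is a rise of $-v$.

By Birkhoff's theorem, almost surely, if $v(t)$ has both a rise and a fall, then there is $\ell$ such that a positive proportion of the windows of $\ell$ consecutive levels contain both. Choose rises and falls alternately in disjoint windows. Between a rise and the next fall keep the higher of the two adjacent endpoints, and between a fall and the next rise keep the lower. This yields $A$-zigzags of positive density. By Step 1, almost surely on $\{A>A_0\}$, $v(t)$ has no rise or has no fall.

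On the shift-invariant event that there is no fall, set $\underline v(m)=\inf_{n(y)\ge m}v(t,y)$. For every $x$,
$$v(t,x)-A\le\underline v(n(x)+1),\qquad \underline v(n(x))\le v(t,x).$$
So $\underline v$ is finite and has slope $0$. Its increments are stationary and nonnegative, hence they vanish almost surely. The two inequalities then give $\osc v(t):=\sup v(t)-\inf v(t)\le A$. If there is no rise we use $-v$. By continuity in time, almost surely, $\osc v(t)\le A_0$ for all $t\le0$.

\emph{Step 3: conclusion.} Let $x$ and $y$ be close. By \eqref{path}, the backward chains from $(t,x)$ and from $(t,y)$ are each at $x$ at time $1$ with probability at least some $\alpha_1>0$, which does not depend on $t$, $x$, $y$. Therefore
$$|v(t,x)-v(t,y)|\le(1-\alpha_1)\osc v(t-1)\le(1-\alpha_1)A_0.$$
Taking the supremum gives $A_0=0$. Thus $\nabla v=0$, and $\partial_tv=0$ by \eqref{lin}.
\end{proof}

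The slope of a solution does not change in finite time. In a long-time limit, however, it could split into larger and smaller values. The following proposition restricts this splitting, and takes the place of $L^1$ contraction.

\begin{proposition}\label{prop:slope}
Let $v$ be a random solution of \eqref{lin} on $\R_+$ with bounded gradient, such that $\nabla v(t)$ is shift-stationary for each $t$. Assume that $v(t_k)-v(t_k,e)$ converges in law to $\hat v$ for some sequence $(t_k)$. If $Q(v(0))\le0$ almost surely, then $Q(\hat v)\le0$ almost surely.
\end{proposition}

\begin{proof}
Let $A_0>0$ be a deterministic bound for $[v(t)]$. Fix an integer $\ell\ge1$ and set $A=2A_0\ell$. We use the upward truncated variation (see \cite{loch})
$$V_N(\phi)=\max\sum_{i=1}^m\big(\phi(y_i)-\phi(x_i)-A\big),$$
where the maximum is over $m\ge0$ and over nodes with $0\le n(x_1)<n(y_1)\le n(x_2)<\dots<n(y_m)\le N$.

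Let $[\phi]\le A_0$ and take a maximizer with $m$ minimal. Every term is positive, for otherwise it could be deleted. Also $\phi(y_i)-\phi(x_{i+1})>A$, for otherwise two pairs could be merged into $(x_i,y_{i+1})$. Since $A>A_0$, this forces $n(y_i)<n(x_{i+1})$. So $x_1,y_1,\dots,x_m,y_m$ is an $A$-zigzag.

Fix $t>0$, and choose $h$ as in Lemma \ref{lem:zig} with $t/h$ an integer. Apply the lemma to the above zigzag for $\phi=v(\sigma)$, $h\le\sigma\le t$, and discard the first and last pairs. We obtain $V_N(v(\sigma))\le V_N(v(\sigma-h))+2\eta_N$, where
$$\eta_N=\sup_{0\le\sigma\le t}\ \max_{0\le n(x)<n(y)\le N}\big(v(\sigma,y)-v(\sigma,x)\big)_+ .$$
We have $\eta_N\le A_0N$. Moreover $\eta_N=o(N)$ almost surely, because $Q(v(0))\le0$ and $\partial_tv$ is bounded. Hence
\begin{equation}\label{VN}
\E\,V_N(v(t))\le\E\,V_N(v(0))+o(N).
\end{equation}

Let $\ell'\ge1$ be an integer and let $N$ be a multiple of $\ell\ell'$. Using pairs of the form $(z^{j\ell'},z^{(j+1)\ell'})$, we get
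$$V_N(\phi)\ge\sum_{0\le j<N/\ell'}\big(\phi(z^{(j+1)\ell'})-\phi(z^{j\ell'})-A\big)_+ .$$
Conversely, by \eqref{lip}, $\phi(y_i)-\phi(x_i)$ exceeds by at most $2A_0\ell=A$ the sum of the increments $\phi(z^{(j+1)\ell})-\phi(z^{j\ell})$ over the blocks $[j\ell,(j+1)\ell]$ contained in $[n(x_i),n(y_i)]$. Different pairs use different blocks, so
$$V_N(\phi)\le\sum_{0\le j<N/\ell}\big(\phi(z^{(j+1)\ell})-\phi(z^{j\ell})\big)_+ .$$
We insert both bounds in \eqref{VN}, divide by $N$, and let $N\to\infty$:
$$\frac1{\ell'}\E\big(v(t,z^{\ell'})-v(t,e)-A\big)_+\le\frac1\ell\E\big(v(0,z^\ell)-v(0,e)\big)_+ .$$
Take $t=t_k$, and let $k\to\infty$, then $\ell'\to\infty$, then $\ell\to\infty$. This gives $\E\,Q(\hat v)_+\le\E\,Q(v(0))_+=0$.
\end{proof}

\section{The ergodic equation and the asymptotic analysis on graphs of linear growth}

In this section $(H,\nabla g)$ is shift-stationary and ergodic under the shift.

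A \emph{corrector} with slope $q\in\R$ and constant $c\in\R$ is a random function $\xi$, possibly defined on an enlarged probability space, such that $(H,\nabla\xi)$ is shift-stationary and, almost surely, $\xi(e)=0$, $Q(\xi)=q$ and
\begin{equation}\label{erg}
H(x,\nabla\xi(x))=c,\qquad\forall x\in\Gamma.
\end{equation}
Its gradient is bounded by (A3). We denote by $\mathcal E$ the set of slopes of correctors.

\begin{proposition}[Uniqueness]\label{prop:unique}
For $q\in\mathcal E$ there is exactly one corrector $\xi^q$ with slope $q$, and it is a measurable function of $H$. We denote its constant by $\gamma(q)$.
\end{proposition}

\begin{proof}
Take two correctors $\xi,\xi'$ with slope $q$ and constants $c,c'$. Realize them so that they are conditionally independent given $H$. Then $(H,\nabla\xi,\nabla\xi')$ is shift-stationary. The function $\xi-\xi'+(c-c')t$ solves an equation of the form \eqref{lin} and has slope $0$. By Theorem \ref{thm:liouville}, $c=c'$ and $\xi=\xi'$. In particular, two conditionally independent copies of a corrector coincide, so a corrector is a function of $H$.
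\end{proof}

\begin{lemma}\label{lem:mix}
Let $\xi$ be a random function with bounded gradient and $\xi(e)=0$, such that $(H,\nabla g,\nabla\xi)$ is shift-stationary. Assume that $H(x,\nabla\xi(x))=C$ for all $x$, where $C$ is a random variable. Then $Q=Q(\xi)$ is independent of $(H,\nabla g)$, and almost surely $Q\in\mathcal E$, $C=\gamma(Q)$ and $\xi=\xi^Q$.
\end{lemma}

\begin{proof}
Decompose the law of $(H,\nabla g,\nabla\xi)$ into ergodic components. In almost every component, the invariant variables $Q$ and $C$ are constant, and $(H,\nabla g)$ has its original law, because that law is ergodic. So $\xi$ is a corrector in that component, and Proposition \ref{prop:unique} applies.
\end{proof}

We now show, by letting the discount rate vanish, that $\gamma$ takes the same value at both ends of a gap of $\mathcal E$. For viscous equations on the line this property is due to \cite{ky}.

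\begin{proposition}\label{prop:flat}
If $q^-<q^+$ belong to $\mathcal E$ and $\mathcal E\cap(q^-,q^+)=\emptyset$, then $\gamma(q^-)=\gamma(q^+)$.
\end{proposition}

\begin{proof}
Fix $q\in(q^-,q^+)$. In this proof $g(x)=q\,n(x)$. Let $\phi^r$ be given by Proposition \ref{prop:wp}. It is bounded and shift-stationary jointly with $H$. By compactness, along a sequence $r\to0$, the tuple
$$\big(H,\ \xi^{q^-},\ \xi^{q^+},\ g+\phi^r-\phi^r(e),\ r\phi^r(e)\big)$$
converges in law to some $(H,\xi^{q^-},\xi^{q^+},\xi,C)$. Since $r\nabla\phi^r\to0$, Lemma \ref{lem:mix} applies to $\xi$ and $C$. In particular $Q=Q(\xi)$ avoids $(q^-,q^+)$.

By stationarity, $\phi^r(z)-\phi^r(e)$ and $(\phi^r(z)-\phi^r(e))(r\phi^r(z)+r\phi^r(e))$ have mean zero. We pass to the limit and condition on the invariant events, which gives
\begin{equation}\label{mom}
\E[Q-q]=0,\qquad\E[(Q-q)C]=0.
\end{equation}

We claim that $C=\gamma(q^+)$ almost surely on $\{Q>q^+\}$. The function $\chi=\xi^{q^+}-g$ has positive slope, so $Y=\sup_{n(x)\ge0}(\chi(e)-\chi(x))$ is almost surely finite. Let $w=\phi^r-\chi$, and let $A_0$ be a deterministic bound for $[w]$, uniform in $r$.

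Suppose that $w(z^\ell)-w(e)>A_0+Y$ for some $\ell\ge1$. As $w(x)\to-\infty$ when $n(x)\to+\infty$, the function $w$ has a maximum over $\{n\ge0\}$, at a node $x^*$. This node is not close to $e$, so all its neighbors have a positive level and $\nabla w(x^*)\le0$. By monotonicity,
$$r\phi^r(x^*)=H\big(x^*,\nabla(g+\phi^r)(x^*)\big)\le H\big(x^*,\nabla\xi^{q^+}(x^*)\big)=\gamma(q^+).$$
Moreover $\phi^r(x^*)-\phi^r(e)\ge w(x^*)-w(e)-Y\ge0$. Hence $r\phi^r(e)\le\gamma(q^+)$.

For every $b>0$, we have thus shown that
$$\P\big(w(z^\ell)-w(e)>A_0+b,\ r\phi^r(e)>\gamma(q^+)\big)\le\P(Y>b).$$
The condition on the left is open, so the inequality passes to the limit in law:
$$\P\big(\xi(z^\ell)-\xi^{q^+}(z^\ell)>A_0+b,\ C>\gamma(q^+)\big)\le\P(Y>b).$$
Letting $\ell\to\infty$ and then $b\to\infty$, we get $C\le\gamma(q^+)$ on $\{Q>q^+\}$. The reverse inequality is obtained in the same way, from $w(e)-w(z^{-\ell})$, the minimum of $w$ over $\{n\le0\}$, and the finite variable $\sup_{n(x)\le0}(\chi(x)-\chi(e))$. This proves the claim.

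Since $C=\gamma(Q)$, it follows that $C=\gamma(q^+)$ on the whole event $\{Q>q\}$. Replacing $z$ by $z^{-1}$, we get $C=\gamma(q^-)$ on $\{Q<q\}$. Then \eqref{mom} reads $(\gamma(q^+)-\gamma(q^-))\,\E(Q-q)_+=0$. The expectation is positive because $\E Q=q$ and $Q\ne q$ almost surely.
\end{proof}

We can now describe the long-term behavior. By ergodicity, the slope of $g$ is deterministic.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ have linear growth, and let $(H,\nabla g)$ be shift-stationary and ergodic and satisfy \emph{(A1)--(A4)}. Then $\mathcal E$ is closed and unbounded above and below. Let $q$ be the slope of $g$. As $t\to\infty$, the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $q\in\mathcal E$, then for every $x$,
$$U(t,x)-U(t,e)\to\xi^q(x)\quad\text{and}\quad\partial_tU(t,x)\to\gamma(q)\qquad\text{in probability.}$$
\item If $q\notin\mathcal E$, let $(q^-,q^+)$ be the component of $\R\setminus\mathcal E$ containing $q$. Then, for every $x$, $\partial_tU(t,x)\to\gamma(q^-)=\gamma(q^+)$ in probability, and
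$$\big(H,\nabla g,U(t,\cdot)-U(t,e)\big)\to\big(H,\nabla g,\xi^Q\big)\qquad\text{in law,}$$
where $Q$ is independent of $(H,\nabla g)$ and
$$\P(Q=q^+)=\frac{q-q^-}{q^+-q^-},\qquad\P(Q=q^-)=\frac{q^+-q}{q^+-q^-}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t_k\to\infty$ and set $U^k(t,x)=U((t_k+t)_+,x)-U(t_k,e)$ for $t\le0$. These functions are uniformly Lipschitz in space and time. Along a subsequence, $(H,\nabla g,U^k)$ therefore converges in law, for locally uniform convergence, to some $(H,\nabla g,\hat U)$. The triple $(H,\nabla g,\nabla\hat U)$ is shift-stationary. The integrated form of \eqref{HJ} passes to the limit, so $\partial_t\hat U=H(\cdot,\nabla\hat U)$ on $(-\infty,0]$.

For rational $h>0$, the function $\hat U-\hat U(\cdot-h)$ is a bounded solution of an equation of the form \eqref{lin}. By Theorem \ref{thm:liouville} it is constant. Dividing by $h$ and letting $h\to0$, we find that $\partial_t\hat U(0,x)$ does not depend on $x$. So Lemma \ref{lem:mix} applies to $\xi=\hat U(0)$: its slope $Q$ is independent of $(H,\nabla g)$, and almost surely
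$$Q\in\mathcal E,\qquad\xi=\xi^Q,\qquad H(\cdot,\nabla\xi)=\gamma(Q).$$
For each $k$, $U(t_k)-g$ is bounded and shift-stationary. Hence $\E[U(t_k,z)-U(t_k,e)]=q$, and $\E Q=q$.

Let $q'\in\mathcal E$. Along a further subsequence we may add $\xi^{q'}$ to the converging tuple. The function $U-\xi^{q'}-\gamma(q')t$ solves an equation of the form \eqref{lin} and has initial slope $q-q'$. Proposition \ref{prop:slope}, applied to this function or to its opposite, gives almost surely
\begin{equation}\label{trap}
Q\le q'\ \text{ if }q'\ge q,\qquad Q\ge q'\ \text{ if }q'\le q.
\end{equation}

If $q\in\mathcal E$, then $Q=q$. So $U^k(0)-\xi^q$ tends to $0$ in law, hence in probability.

If $q\notin\mathcal E$, then $Q\neq q$ almost surely. As $\E Q=q$, both $\{Q>q\}$ and $\{Q<q\}$ have positive probability. Let $q^+=\inf\mathcal E\cap(q,\infty)$. By \eqref{trap}, $Q\le q^+$ almost surely. Since $Q\in\mathcal E$, we get $Q=q^+$ on $\{Q>q\}$, and in particular $q^+\in\mathcal E$ and $q^+>q$. In the same way, $Q=q^-:=\max\mathcal E\cap(-\infty,q)$ on $\{Q<q\}$. The identity $\E Q=q$ determines the two weights, and $\gamma(q^-)=\gamma(q^+)$ by Proposition \ref{prop:flat}.

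In both cases, $\partial_tU(t_k,x)=H(x,\nabla U(t_k,x))$ converges in law to the deterministic constant $\gamma(Q)$, hence in probability. The limits do not depend on the subsequence, which proves (i) and (ii).

Finally, every real $q$ is the slope of $g=q\,n(\cdot)$. We have shown that every $q\notin\mathcal E$ lies strictly between two consecutive elements of $\mathcal E$. So $\mathcal E$ is closed and unbounded above and below.
\end{proof}

\begin{corollary}\label{cor:control}
Assume in addition that the functions $H(x,\cdot)$ are convex and differentiable. Then the optimal intensities $\lambda^*(t,x)$ converge in probability to $D_pH(x,\nabla\xi^q(x))$ in case (i), and in law to $D_pH(x,\nabla\xi^Q(x))$ in case (ii).
\end{corollary}

\begin{proof}
On differentiable convex functions, the map $(H(x,\cdot),p)\mapsto D_pH(x,p)$ is continuous \cite[Theorems 25.5 and 25.7]{rock}. We conclude with \eqref{control}.
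\end{proof}

\begin{remark}
In case (ii) the relative value functions cannot converge in probability. Indeed, the slope of the limit would be an invariant function of $(H,\nabla g)$, hence a constant.

This case does occur. Take $\Gamma=\Z$, $g=0$ and $H(x,p)=\exp p_1+\exp p_{-1}-2+W(x)$, where the $W(x)$ are independent and uniform on $\{0,1\}$. If $\xi$ is a corrector, $\varphi=\exp\xi$ solves $\varphi(x+1)-2\varphi(x)+\varphi(x-1)=(c-W(x))\varphi(x)$. Positivity of $\varphi$ on the arbitrarily long intervals where $W=1$ forces $c\ge1$. So $\varphi$ is convex and not constant. By stationarity, the increments of $\xi$ are then all positive or all negative, and $0\notin\mathcal E$.
\end{remark}

\section{Graphs of superlinear growth and the characterization}

We use Gromov's theorem in the form given by van den Dries and Wilkie \cite{gromov,vdw}: if $|B(m)|\le Cm^d$ for some $C,d$ and infinitely many $m$, then $\Gamma$ has a nilpotent subgroup of finite index. We also use the standard fact that a finitely generated nilpotent group either has a cyclic subgroup of finite index or maps onto $\Z^2$. So if $\Gamma$ has no cyclic subgroup of finite index, at least one of the following holds:
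\begin{enumerate}[label=(G\arabic*)]
\item $|B(m)|\ge m^3$ for all large $m$;
\item there are a subgroup $\Gamma_0$ of finite index and a surjective homomorphism $\pi:\Gamma_0\to\Z^2$.
\end{enumerate}
In both cases the growth is not linear.

A \emph{ray} is a sequence of nodes $(x_j)_{j\ge0}$ in which consecutive nodes are neighbors. The families of rays below contain at most one ray from each starting node.

\begin{lemma}\label{lem:rays}
Assume that $\mathcal G$ does not have linear growth. There are $\varepsilon>0$ and a stationary ergodic random pair $(\mathcal R_1,\mathcal R_2)$ of nonempty families of rays such that
\begin{equation}\label{sep}
\dist(x_j,y_l)\ge\varepsilon\log(3+\max(j,l)),\qquad\forall(x_j)\in\mathcal R_1,\ \forall(y_l)\in\mathcal R_2,\ \forall j,l\ge0.
\end{equation}
\end{lemma}

\begin{proof}
It is enough to build a stationary pair, and then to pass to an ergodic component. Each ray will have a color $i\in\{1,2\}$ and will be a concatenation of finite paths, called legs, of ranks $k_0,k_0+1,\dots$, where $k_0$ is a large integer.

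\emph{Case (G1).} For $i=1,2$ and $k\ge k_0$, let $Y^i_k\subset\Gamma$ be independent Bernoulli sets of density $2^{-5k/2}$. Fix an enumeration of $\Gamma$ and a shortest word for each element. For $y\in Y^i_k$, let $u$ be the first element of $B(2^k)\setminus\{e\}$ such that $yu\in Y^i_{k+1}$. If it exists, the path from $y$ to $yu$ given by the word of $u$ is the leg of color $i$ and rank $k$ from $y$.

Let $\beta>0$ satisfy $(D+1)^\beta=2^{1/4}$, and let $T^i_k$ be the set of nodes within distance $\beta k$ of a leg of color $i$ and rank $k$. Each leg contributes at most $(2^k+1)2^{k/4}$ nodes. Summing over starting points and using stationarity, we get
$$\P(x\in T^i_k)\le2^{-5k/2}(2^k+1)2^{k/4}\le2\cdot2^{-5k/4}.$$
Let $\mathcal R_i$ consist of the infinite concatenations of legs of color $i$ in which, for every $k$, the leg of rank $k$ avoids $\bigcup_{k'\ge k}T^{3-i}_{k'}$.

Condition on $e\in Y^i_{k_0}$ and follow the legs from $e$. The starting point of the leg of rank $k$ is determined by sets that are independent of $Y^i_{k+1}$. So the concatenation stops at rank $k$ with probability at most $(1-2^{-5(k+1)/2})^{8^k-1}$. The two colors are independent, so the leg of rank $k$ meets the forbidden set with probability at most
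$$(2^k+1)\sum_{k'\ge k}2\cdot2^{-5k'/4}=O(2^{-k/4}).$$
Both bounds are summable in $k$. For $k_0$ large, $\mathcal R_i$ is thus nonempty with positive probability, and then almost surely by ergodicity of the Bernoulli sets.

If $x_j$ and $y_l$ lie on legs of different colors and of ranks at most $k$, one of them being $k$, then $\dist(x_j,y_l)>\beta k$ and $j,l\le2^{k+1}$. This gives \eqref{sep}.

\emph{Case (G2).} We first work in $\Z^2$ with its usual graph distance. Let $\ell_k=2^{k^2}$, and let $\omega_k$ be independent and uniform on $\{0,\dots,2\ell_k-1\}$. The lines of rank $k$ are horizontal if $k$ is even and vertical if $k$ is odd. They are placed at the coordinates $\omega_k+m\ell_k$, $m\in\Z$, and colored according to the parity of $m$.

From a point on a line of rank $k$ and color $i$, the leg of rank $k$ follows this line to the nearest line of rank $k+1$ and color $i$, with a fixed rule for ties. Its length is at most $\ell_{k+1}$. We keep the infinite concatenations in which, for all $k<k'$, the leg of rank $k$ stays at distance at least $\ell_{k'-1}$ from the lines of rank $k'$ and of the other color. Two points of different colors, on legs of ranks $k\le k'$, are then at distance at least $\ell_{k'-1}$, and their indices are at most $2\ell_{k'+1}$.

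Consider the event that, for every $k'>k_0$, the origin is at distance at least $5\ell_{k'-1}$ from all lines of rank $k'$. Its probability is at least $1-\sum_{k'>k_0}10\,\ell_{k'-1}/\ell_{k'}>0$. On this event, start from a point of a line of rank $k_0$ and color $i$ within distance $\ell_{k_0}$ of the origin. Up to the start of its leg of rank $k'-1$, the path stays within distance $2\ell_{k'-1}$ of the origin, hence at distance at least $3\ell_{k'-1}$ from the lines of rank $k'$. The leg of rank $k'-1$ starts strictly between two consecutive lines of rank $k'$, and moves away from the one of the other color until it meets the one of color $i$. So this path is kept, and both colors are present with positive probability.

We now lift these paths to $\mathcal G$. Choose representatives $f$ of the cosets $\Gamma_0f$, including $e$, and set $\pi(yf)=\pi(y)$ for $y\in\Gamma_0$. This extension is Lipschitz. Choose $b_1,b_2\in\Gamma_0$ that are mapped to the two unit vectors, and fixed words for $b_1^{\pm1},b_2^{\pm1}$. A planar path starting from $\pi(y)$, $y\in\Gamma_0$, lifts to a ray starting from $y$ when each step is replaced by the corresponding word.

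There is a constant $C$, independent of $k_0$, such that two lifted nodes of different colors and of ranks $k\le k'$ are at distance at least $\ell_{k'-1}/C-C$ and have indices at most $C\ell_{k'+1}$. This gives \eqref{sep} for $k_0$ large. The law of the lifted pair is invariant under $\Gamma_0$. We condition on the invariant event that both families are nonempty, and translate by a uniformly chosen representative of the cosets $u\Gamma_0$. The resulting law is stationary.
\end{proof}

The next theorem turns these rays into a control problem.

\begin{theorem}\label{thm:counter}
Assume that $\mathcal G$ does not have linear growth. There are an entropic cost \eqref{entropic} and functions $g,\xi:\Gamma\to[0,\log2]$, jointly stationary and ergodic, such that:
\begin{enumerate}[label=(\roman*)]
\item $0$ and $\xi$ both solve \eqref{erg} with $c=0$, and $\xi$ is almost surely not constant;
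\item for the terminal payoff $g$, neither $\nabla U(t,e)$ nor $\lambda^*(t,e)$ converges in law as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the rays of Lemma \ref{lem:rays} and $\theta=\max(2,\exp(4/\varepsilon))$. For $i=1,2$ define
$$\Phi(j,m)=1-\frac2{j+3}-\frac{\theta^m}{(j+3)^2},\qquad f_i(x)=\sup_{(x_j)\in\mathcal R_i}\ \sup_{j\ge0}\ \Phi\big(j,\dist(x,x_j)\big)_+ .$$
We have $0\le f_i\le1$ and $\sup f_i=1$. If $\Phi(j,m)>0$, then $m<\frac\varepsilon2\log(j+3)$. By \eqref{sep}, $f_1$ and $f_2$ are therefore never both positive at the same node.

We claim that if $f_i(x)>0$, there is $\delta>0$ such that
\begin{equation}\label{ascent}
\max_s\nabla_sf_i(x)\ge\delta/2,\qquad\min_s\nabla_sf_i(x)\ge-\theta\delta.
\end{equation}
Consider one term of the supremum, with $m=\dist(x,x_j)$ and $\delta=\theta^m/(j+3)^2$. At every neighbor of $x$, $f_i\ge\Phi(j,m)-\theta\delta$. At some neighbor, $f_i\ge\Phi(j,m)+\delta/2$. Indeed, if $m\ge1$ we move toward $x_j$, and if $m=0$ we move to $x_{j+1}$ and use $\Phi(j+1,0)-\Phi(j,0)\ge(j+3)^{-2}$.

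Along a maximizing sequence of terms we may assume that $\delta$ converges, and \eqref{ascent} holds for its limit. If this limit is $0$, then $j\to\infty$ and $f_i(x)=1$. But when $f_i(x)=1$, we have $\delta\to0$ along any maximizing sequence, so $f_i=1$ at all the neighbors of $x$. By connectedness $f_i\equiv1$, which contradicts the disjointness of the supports. This proves the claim.

At each node $x$ where some $f_i$ is positive, set $a_s(x)=2\theta D$ for the first $s$, in a fixed order, that maximizes $\nabla_sf_i(x)$. Set all other intensities equal to $1$. Let $\mathcal L\phi=\sum_sa_s\nabla_s\phi$ and $P_t=\exp(t\mathcal L)$. By \eqref{ascent}, $\mathcal Lf_i\ge\theta\delta>0$ where $f_i>0$, and clearly $\mathcal Lf_i\ge0$ where $f_i=0$.

So $P_tf_i$ is nondecreasing in $t$. The limit $\varphi=\lim_tP_tf_1$ satisfies $\mathcal L\varphi=0$, and $f_1\le\varphi\le1-f_2$ because $f_1+f_2\le1$. Hence $\inf\varphi=0$ and $\sup\varphi=1$. For the Hamiltonian \eqref{entropic} and any positive function $\phi$, we have $H(\cdot,\nabla\log\phi)=\mathcal L\phi/\phi$. Thus $\xi=\log(1+\varphi)$ satisfies (i).

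Let $\psi=\mathcal Lf_1\ge0$, so that $\int_0^\infty P_t\psi\,dt\le1$. Starting from $\epsilon_1=1$, choose inductively $t_k\ge k$ and then $\epsilon_{k+1}\in(0,\epsilon_k)$ such that
$$\E\,P_{t_k}\psi(e)\le2^{-k}\epsilon_k,\qquad\E\,P_{t_k}\mathbf 1_{\{0<\psi\le\epsilon_{k+1}\}}(e)\le2^{-k}.$$
Set
$$G=f_1\sum_{k\text{ even}}\mathbf 1_{\{\epsilon_{k+1}<\psi\le\epsilon_k\}},\qquad g=\log(1+G),$$
so that $U(t)=\log(1+P_tG)$. Since $f_1=0$ where $\psi=0$, we have for every $x$
$$\E\big|P_{t_k}G(x)-\mathbf 1_{\{k\text{ even}\}}P_{t_k}f_1(x)\big|\le2^{1-k}.$$
Therefore, almost surely, $U(t_k)$ tends to $\xi$ along even $k$ and to $0$ along odd $k$. By stationarity $\P(\nabla\xi(e)\ne0)>0$, so $\nabla U(t,e)$ does not converge in law.

Finally, $\lambda^*_s(t_k,e)$ tends to $a_s(e)\exp\nabla_s\xi(e)$ along even $k$ and to $a_s(e)$ along odd $k$. The second limit belongs to $\{1,2\theta D\}$. The first does not when $\nabla_s\xi(e)\neq0$, because $|\nabla_s\xi|\le\log2$ and $2\theta D\ge8$. The two limits have different laws, which proves (ii).
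\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:char}
Let $\mathcal G$ be a Cayley graph of an infinite finitely generated group. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal G$ has linear growth.
\item For every stationary $(H,\nabla g)$ satisfying \emph{(A1)--(A4)}, the relative value functions converge in law as $t\to\infty$.
\item For every stationary $(H,\nabla g)$ satisfying \emph{(A1)--(A4)}, with $H(x,\cdot)$ convex and differentiable, the optimal intensities $\lambda^*(t,e)$ converge in law as $t\to\infty$.
\item For every $H$ satisfying \emph{(A1)--(A3)}, any two bounded solutions of \eqref{erg}, jointly stationary with $H$ and with possibly different constants $c$, differ almost surely by a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) fails, Theorem \ref{thm:counter} shows that (ii), (iii) and (iv) fail. Assume (i). To obtain (ii) and (iii), decompose the law of $(H,\nabla g)$ into components that are ergodic under the shift, apply Theorem \ref{thm:main} and Corollary \ref{cor:control} to each of them, and use dominated convergence. To obtain (iv), apply Theorem \ref{thm:liouville} to $\xi-\xi'+(c-c')t$.
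\end{proof}

We end with a consequence for finite graphs and deterministic data. Let $\Gamma=\Z^d$ with any generating set $S$ as above, and regard a problem on the torus $(\Z/N\Z)^d$ as an $N$-periodic problem on $\Z^d$. Fix the constants of (A1)--(A3), and set
$$\Delta(t)=\sup\ \frac1{N^d}\sum_{x\in\{0,\dots,N-1\}^d}\|\nabla U(t,x)-\nabla U'(t,x)\|_\infty .$$
The supremum is over all $N$, all $N$-periodic $H$ with these constants, and all solutions $U,U'$ of \eqref{HJ} whose terminal payoffs are $N$-periodic with values in $[0,1]$. For each fixed torus and fixed data, the average tends to $0$ by \cite{gm}.

\begin{corollary}
If $d=1$, then $\Delta(t)\to0$ as $t\to\infty$. If $d\ge2$, then $\inf_t\Delta(t)>0$ for some choice of the constants.
\end{corollary}

\begin{proof}
Let $d=1$. Take $t_k\to\infty$ and any sequence of admissible periodic data. Translating the $k$-th data by a uniform random element of their period makes them stationary, and turns the average into an expectation at the origin. As in the proof of Theorem \ref{thm:main}, along a subsequence, the Hamiltonians and the two solutions, shifted in time by $t_k$ and both normalized by subtracting $U(t_k,0)$, converge in law. The two limits solve the same equation on $(-\infty,0]$, and their difference is bounded by $1$ and has a stationary gradient. By Theorem \ref{thm:liouville} it is constant, so the averages tend to $0$.

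Let $d\ge2$ and fix $t$. Take $a$, $\varphi$ and $\xi$ from the proof of Theorem \ref{thm:counter}. Restrict $a$ and $\xi$ to $\{0,\dots,N-1\}^d$ and extend them periodically. Let $U$ have this terminal payoff, and let $U'=0$. Then $\exp U(t,x)-1$ differs from $\varphi(x)$ by at most the probability that the chain started from $x$ leaves the box before time $t$. The intensities are bounded, so the expected average tends to $\E\|\nabla\xi(0)\|_\infty>0$ as $N\to\infty$. This limit does not depend on $t$.
\end{proof}

\end{document}
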